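# Computational Mechanics of Analytic Interval Maps: Resolution and Accuracy, Memory and Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the predictive states of a chaotic interval map scale with measurement resolution. The map is piecewise analytic and carries an ergodic, absolutely continuous invariant probability measure with positive Lyapunov exponent. It is observed through $O(1/\Delta)$ intervals of length at most $\Delta$, each inside one monotone analytic branch. Up to constant factors, predicting the entire future to total-variation accuracy $\delta$, at a fixed confidence level, takes $\Delta^{-1}\max(1,\Delta/\delta)^{D+o(1)}$ states. The exponent $D$ obeys an entropy formula that does not involve the instrument. If the map is a polynomial that is not conjugate to a power or, up to sign, a Chebyshev polynomial, then $D=1$, and outside a null set no two histories share a causal state. In particular, the logistic map with its usual binary partition has infinite statistical complexity at every $r<4$ for which it has an absolutely continuous invariant probability measure.

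**Keywords:** causal states, statistical complexity, measurement resolution, logistic map, dimension.

## I. Introduction

A deterministic system becomes a stochastic process when it is measured with finite resolution. The randomness of that process is well understood: any generating partition returns the same entropy rate. There has been no comparable account of its structure, that is, of how much of its past must be kept in order to predict it.

Computational mechanics makes the question precise. Two histories belong to the same *causal state* when they give the same conditional distribution of futures. The entropy $C_\mu$ of the causal states is the *statistical complexity*. Shalizi and Crutchfield proved that these states, which with their transitions form the $\epsilon$-machine, are the unique minimal optimal predictor [1]. Their theorems do not say how large that predictor is. They asked how $\epsilon$-machines of continuous-state systems scale with measurement resolution, and how complexity trades against predictive power.

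We answer the first question for analytic chaos in one dimension and give a lower bound for the second. Throughout, the invariant measure is absolutely continuous, and the instrument separates the map's monotone branches. For resolution $\Delta$ and accuracy $\delta$, the number of states needed is

$$N\approx \frac1\Delta\,\max\Bigl(1,\frac\Delta\delta\Bigr)^{D},\qquad D=1-\frac{h_a}{\lambda}.$$

Here $\lambda$ is the Lyapunov exponent and $h_a$ is a conditional entropy that depends only on the map and its measure. Theorem 2 gives the exact statement, which is uniform over instruments. It requires no uniform expansion, mixing rate, Markov partition, or genericity.

We then compute $D$ for polynomial maps. Apart from the classical exceptions, powers and Chebyshev polynomials, it equals 1, and the causal state determines the whole history. The minimal exact predictor therefore discards nothing. This applies to the logistic map, the example with which the subject began [2,3]. For almost every parameter, its binary process is either periodic or has $C_\mu=\infty$.

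Section II reviews earlier work. Section III fixes the setting and finds the conditional distributions of futures. Section IV computes a dimension, from which Sec. V derives the scaling law. Section VI treats polynomials, and Sec. VII lists what remains open. The appendices state the published results we use and credit the sources of our methods.

## II. The Complexity of Chaos

### A. Possible Futures

A history confines the present point to an interval, and the interval fixes which futures are possible. These intervals are the vertices of Hofbauer's diagram [4], and there are countably many. Grassberger distinguished the memory needed to know which futures are possible from the memory needed to know their probabilities [5]. The finite machines found for the logistic map in Refs. [2,3] compare futures by their supports, or at finite depth and tolerance. The causal states of Ref. [1] demand equal probabilities at all depths.

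### B. Probable Futures

Ledrappier expressed the density of the present point, given the past, as an infinite product of derivatives [6]. The logarithmic derivative of such a product is a series that has recently been studied, for uniformly contracting systems, as a *dual iterated function system* [7,8]. That work gives sufficient conditions for different symbol sequences to yield different functions. Our maps may have critical points, and we also need to know how often two such functions are close.

### C. Dimensions of Causal States

When $C_\mu$ diverges, its rate of divergence under coarse-graining becomes the quantity of interest [9,10]. For hidden Markov processes, Jurgens and Crutchfield proposed a formula for this dimension in terms of Lyapunov exponents, the entropy rate, and an *ambiguity rate* [11]. Our $h_a$ is an instrument-free counterpart of their ambiguity rate, and Theorem 1 proves the corresponding formula for interval maps.

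## III. Maps, Instruments, and Morphs

Logarithms are natural unless we say otherwise.

### A. Maps

**Definition 1 (Chaotic Analytic Map).** Let $f:[0,1]\to[0,1]$. Suppose that $[0,1]$ splits into $B<\infty$ intervals, called *laps*. On each lap, $f$ agrees with a function that is real-analytic near the closed lap and has nonzero derivative in its interior. Let $\mu=\rho(\xi)\,d\xi$ be an ergodic invariant probability measure with
$$\lambda=\int\log|f'|\,d\mu>0 .$$
We call $(f,\mu)$ a *chaotic analytic map*.

We fix such a map. Let $\omega=(\xi_n)_{n\in\mathbb Z}$ be the stationary process with $\xi_{n+1}=f(\xi_n)$ and marginal $\mu$. Write $\mathrm P$ for its law, $\sigma$ for the shift, and $\mathrm P^\xi$ for its law given $\xi_0=\xi$. The *fiber* over $\xi$ is the set of orbits with $\xi_0=\xi$.

On a fiber, $\xi_{-n}$ has at most $B^n$ values. We write $\mathrm P(\xi_{-n}\mid\cdot)$ for the conditional probability of the value actually taken. Put $\Lambda=\max(1,\sup|f'|)$.

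### B. Instruments

**Definition 2 (Instrument).** An *instrument* is a finite partition of $[0,1]$ into intervals, called *cells*, each contained in a lap. For $\Delta\le1$, it is a *$(\Delta,b)$-instrument* if it has at most $b/\Delta$ cells, each of length at most $\Delta$.

A grid of spacing $\Delta$, with the ends of the laps added, is a $(\Delta,B+1)$-instrument. Any single instrument qualifies with $\Delta=1$ and a suitable $b$.

The observed symbol $S_n$ is the cell containing $\xi_n$. The *history* is $x=(\ldots,S_{-2},S_{-1})$, and the *future* is $(S_0,S_1,\ldots)$. As in Ref. [1], the *morph* of a history is the conditional distribution of the future. If the distribution of morphs has a part without atoms, then $C_\mu=\infty$.

**Definition 3 (State Count).** $N(\delta,\eta)$ is the least number of distributions over futures such that, with probability at least $1-\eta$, the morph lies within $\delta$ of one of them. Distances between distributions are in total variation, normalized to be at most 1.

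Thus $N$ counts the states of the smallest predictor with accuracy $\delta$ and confidence $1-\eta$.

### C. The Imprint of the Past

Let $g_n$ be the inverse branch of $f^n$ with $g_n(\xi_0)=\xi_{-n}$. Near $\xi_{-n}$, the symbol $f$ denotes the analytic continuation from that point's lap.

**Lemma 1 (Backward Contraction).** *We have $H[\xi_{-1}\mid\xi_0]=\lambda$, and almost surely $\rho(\xi_{-n})=e^{o(n)}$. Almost surely there is a complex disc about $\xi_0$ on which all the $g_n$ are holomorphic and $|g_n'|=e^{-\lambda n+o(n)}$ uniformly. On this disc the $n$th term of*
$$v_\omega(z)=-\sum_{n\ge1}\frac{f''}{f'}\bigl(g_n(z)\bigr)\,g_n'(z)\tag{1}$$
*has modulus at most $e^{-\lambda n+o(n)}$.*

*Proof.* Invariance of $\rho$ gives
$$-\log \mathrm P(\xi_{-1}\mid\xi_0)=\log|f'(\xi_{-1})|+\bigl[\log\rho(\xi_0)-\log\rho(\xi_{-1})\bigr].$$
The left side and the first term on the right are integrable, so the bracket is too. Its ergodic sums telescope, and by recurrence they stay bounded along a subsequence. Its mean is therefore zero. This proves the first two claims.

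Put $a_n=|f'(\xi_{-n})|$. By the ergodic theorem, $|g_n'(\xi_0)|=e^{-\lambda n+o(n)}$ and $a_n=e^{o(n)}$. There are constants $c,C$ such that the inverse branch of $f$ taking $\xi_{-n+1}$ to $\xi_{-n}$ exists on a disc of radius $ca_n^2$, and on its image $|f'|\ge a_n/2$ and $|f''/f'|\le C/a_n$.

Suppose that $|g_{n-1}'|$ is within a factor 2 of its central value on the disc of radius $s$ about $\xi_0$. Then $g_n$ exists there, provided $2s|g_{n-1}'(\xi_0)|<ca_n^2$. The new step adds at most $4Cs|g_{n-1}'(\xi_0)|/a_n^2$ to the logarithmic distortion. These bounds are summable, so for small $s$ the induction continues for every $n$. The bound on Eq. (1) follows. QED.

The $n$th partial sum of Eq. (1) is $g_n''/g_n'$.

**Definition 4 (Imprint, Slope, Ambiguity).** The *imprint* $\Gamma(\omega)$ is the point $\xi_0$ together with the germ of $v_\omega$ there. The *slope* is $V=v_\omega(\xi_0)$. The *ambiguity* and the *memory exponent* are
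$$h_a=H[\xi_{-1}\mid\Gamma]\in[0,\lambda],\qquad D=1-h_a/\lambda .$$

From Eq. (1),
$$v_{\sigma\omega}(f(z))\,f'(z)=v_\omega(z)-f''(z)/f'(z).\tag{2}$$
Hence $\Gamma(\sigma^{-1}\omega)$ and the pair $(\Gamma(\omega),\xi_{-1})$ determine each other. The chain rule and the ergodic theorem now give, almost surely,
$$\mathrm P(\xi_{-n}\mid\xi_0)=e^{-\lambda n+o(n)},\qquad \mathrm P(\xi_{-n}\mid\Gamma)=e^{-h_an+o(n)}.\tag{3}$$

### D. Morphs

Let $C_n$ be the interval of points whose first $n$ symbols are $S_{-n},\ldots,S_{-1}$. The intervals $J_n=f^n(C_n)$ decrease and contain $\xi_0$. The next lemma is Ledrappier's formula [6], in the form we need.

**Lemma 2 (The Shape of a Morph).** *For every instrument, the following hold almost surely.*

1. *The future determines $\xi_0$.*
2. *The intervals $J_n$ are eventually equal to a single interval $J(x)$.*
3. *Given $x$, the point $\xi_0$ has a density $\rho_x$ that is positive and $C^1$ inside $J(x)$ and zero outside. Near $\xi_0$, $(\log\rho_x)'=v_\omega$.*

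*Proof.* The points with a given future form an interval, and only countably many such intervals are nondegenerate. Suppose that one has positive measure. By recurrence its future is periodic, so an iterate of $f$ maps it monotonically into itself. Its recurrent points are then periodic, which is impossible for an ergodic measure without atoms. This proves (1). It also shows that the entropy rate is $H[\xi_{-1}\mid\xi_0]=\lambda$.

By the Shannon–McMillan–Breiman theorem, $\mu(C_n)=e^{-\lambda n+o(n)}$. The possible $C_n$ are disjoint, so the event $|C_n|>n^2\mu(C_n)$ has probability at most $n^{-2}$. Thus $|C_n|\le e^{-\lambda n+o(n)}$.

For $\kappa>0$, consider the event that $\rho(\xi_{-n})\le e^{\kappa n}$ and $\xi_{-n}$ is within $e^{-2\kappa n}$ of a cell's endpoint. It has probability $O(e^{-\kappa n})$. By Borel–Cantelli and Lemma 1, the distance from $\xi_{-n}$ to the endpoints is $e^{o(n)}$. So for large $n$ the closure of $C_n$ is interior to its cell. This forces $f(C_n)=C_{n-1}$ and proves (2).

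The image under $f^n$ of the uniform distribution on $C_n$ has density $u_n=|g_n'|/|C_n|$ on $J_n$. For large $n$, the ratio $u_n/u_{n-1}$ is proportional to $1/|f'\circ g_n|$. By analyticity, $|f''/f'|$ is at most a constant divided by the distance to the ends of the lap. So $\log(u_n/u_{n-1})$ has oscillation at most $e^{-\lambda n+o(n)}$ on $J(x)$.

Therefore $u_n$ converges, uniformly in ratio, to a probability density $\rho_x$. Since $|g_n'|=u_n|C_n|$, the series for $(\log\rho_x)'$ converges locally uniformly inside $J(x)$. It is the series of Eq. (1).

It remains to identify $\rho_x$. Given the last $n$ symbols, $\xi_0$ is the image under $f^n$ of a point drawn from $\mu$ restricted to $C_n$. The expected $L^1$ distance between that law and $u_n$ is $\int|\rho-\bar\rho_n|$, where $\bar\rho_n$ averages $\rho$ over the possible $C_n$. This tends to zero by (1), Lebesgue differentiation, and Scheffé's lemma. Martingale convergence now gives (3). QED.

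*Remark.* By (1), the distance between two morphs equals the distance between their densities $\rho_x$. We may also identify $\omega$ with $(x,\xi_0)$, whose law is $\mathrm P(dx)\,\rho_x(\xi)\,d\xi$. The instrument decides where a morph's density is supported. Its shape on that support is decided by the imprint.

## IV. The Dimension of Memory

Put
$$\nu(\omega,t)=\mathrm P^{\xi_0}\{\omega':|V(\omega')-V(\omega)|\le t\}.$$
We first express the scaling of $\nu$ through an entropy. We then show that this entropy is $h_a$.

### A. Zooming Out

**Lemma 3 (Zoom Lemma).** *Let $h_0=H[\xi_{-1}\mid\xi_0,V]$. Almost surely,*
$$\lim_{t\to0}\frac{\log\nu(\omega,t)}{\log t}=1-\frac{h_0}{\lambda}.$$

*Proof.* Let $p=\mathrm P(\xi_{-1}\mid\xi_0)$ and $q=\mathrm P(\xi_{-1}\mid\xi_0,V)$. Define
$$q_t(\omega)=\mathrm P^{\xi_0}\bigl(\xi'_{-1}=\xi_{-1}\bigm| |V(\omega')-V(\omega)|\le t\bigr).$$
Apply (A1) of App. A to each of the at most $B$ preimages. It gives $q_t\to q$ almost surely and $\mathrm P(\inf_tq_t<s)\le2Bs$. In particular, $\sup_t|\log q_t|$ is integrable.

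By Eq. (2), one step forward from a common point $\xi_{-1}$ divides differences of slopes by $f'(\xi_{-1})$. Hence
$$\nu(\omega,t)\,q_t(\omega)=p(\omega)\,\nu\bigl(\sigma^{-1}\omega,\,t|f'(\xi_{-1})|\bigr).$$
Iterating from $t_n=|g_n'(\xi_0)|$, we get
$$\log\nu(\omega,t_n)=\sum_{j=0}^{n-1}\bigl(\log p-\log q_{t_n/t_j}\bigr)(\sigma^{-j}\omega)+\log\nu(\sigma^{-n}\omega,1).$$

Replacing each $q_{t_n/t_j}$ by $q$ changes the sum by $o(n)$. To see this, fix $\kappa,\tau>0$. For large $n$ and $j\le(1-\kappa)n$, we have $t_n/t_j\le\tau$. These errors are bounded by an ergodic sum of $\sup_{t\le\tau}|\log(q_t/q)|$, whose mean tends to zero with $\tau$. The other $\kappa n$ terms contribute $O(\kappa n)$.

The sum is therefore $-(\lambda-h_0)n+o(n)$. The last term is bounded at the return times $n_i$ to a positive-measure set $\{\nu(\cdot,1)\ge c\}$, and $n_{i+1}/n_i\to1$. Since $\nu$ is monotone in $t$ and $t_n=e^{-\lambda n+o(n)}$, the limit follows. QED.

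### B. Switching Curves

The slope is a single value of an analytic function, so it might carry less information than the imprint. The next lemma rules this out. It concerns random analytic curves and uses no dynamics.

**Lemma 4 (Switching Lemma).** *Let $x$ be a random element of a standard Borel space. Let $\xi$ be a real random variable whose law given $x$ is absolutely continuous. Let $v_x(\cdot)$ be jointly measurable and almost surely analytic near $\xi$, and put $V=v_x(\xi)$. Suppose that the law of $V$ given $\xi$ almost surely has local dimension $D_0<1$ at $V$. Then $(\xi,V)$ determines the germ of $v_x$ at $\xi$.*

*Proof.* Suppose not. Let $k\ge1$ be least such that $v_x^{(k)}(\xi)$ is not a function of $(\xi,V)$. Choose an event of positive probability, defined by $(\xi,V)$, on which $V$ is bounded and the conditional law of $v_x^{(k)}(\xi)$ is not a point mass. Condition on this event. By (A1), the hypotheses persist.

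*A second curve.* Given $(\xi,V)$, draw further independent copies of $x$. Let $\tilde x$ be the first whose $k$th derivative at $\xi$ differs from that of $x$. The lower derivatives agree, so
$$v_x(\xi+t)-v_{\tilde x}(\xi+t)=at^k+o(t^k),\qquad a\ne0.\tag{4}$$
Each copy, paired with $\xi$, has the law of $(x,\xi)$. Hence the law of $(\tilde x,\xi)$ is absolutely continuous with respect to $\mathrm P(dx)\,d\xi$.

We use the following form of continuity of translation in $L^1$. Suppose that $(Y,\xi)$ has a density with respect to the product of a $\sigma$-finite measure and Lebesgue measure. Let $U$ be independent of it and uniform on $[0,1]$. Then
$$\operatorname{Law}(Y,\xi+sU,U)\longrightarrow\operatorname{Law}(Y,\xi,U)\quad\text{in total variation as }s\to0.\tag{5}$$

*Sparse sets.* Fix $D_0<D_1<D_2<1$ and put $\alpha=1-D_1/D_2$. Choose $K\ge1$ with $\mathrm P(1/K\le|a|\le K)\ge1-\alpha/3$. Let $\ell$ be a large integer, to be fixed below.

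Let $H_n=H[\lfloor2^nV\rfloor\mid\xi]$, in bits. By (A2) and bounded convergence, $H_n/n\to D_0$. So $H_{n+\ell}-H_n\le D_1\ell$ for infinitely many $n$. We consider only these $n$.

Let $A_n$ be the set of $(\xi,V)$ at which the value of $\lfloor2^{n+\ell}V\rfloor$, given $\xi$ and $\lfloor2^nV\rfloor$, has probability at least $2^{-D_2\ell}$. Markov's inequality gives $\mathrm P(A_n)\ge\alpha$. Over any $\xi$, each dyadic interval of length $2^{-n}$ meets $A_n$ in at most $2^{D_2\ell}$ dyadic intervals of length $2^{-n-\ell}$.

*Two estimates.* Put $\xi'=\xi+2^{-n/k}U$, and let $F_n$ be the event $(\xi',v_x(\xi'))\in A_n$. Equation (5), with $Y=x$, gives
$$\mathrm P(F_n)\ge\alpha-o(1).\tag{6}$$

Round $a$ away from zero to a multiple $\hat a$ of $2^{-\ell}$. By Eq. (4), with probability tending to 1,
$$\bigl|v_x(\xi')-v_{\tilde x}(\xi')-2^{-n}\hat aU^k\bigr|\le2^{1-n-\ell}.$$
Let $E$ be the set of $y\in[-K-1,K+1]$ for which $v_{\tilde x}(\xi')+2^{-n}y$ is within $2^{1-n-\ell}$ of the section of $A_n$ over $\xi'$. This set depends only on $n$ and $(\tilde x,\xi')$. Its length is at most $CK2^{-(1-D_2)\ell}$, for an absolute constant $C$.

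Outside an event of probability $\alpha/3+o(1)$, the event $F_n$ implies $|\hat a|\ge1/K$ and $\hat aU^k\in E$. The variable $\hat a$ takes countably many values, so Eq. (5) applies with $Y=(\tilde x,\hat a)$. Up to an error $o(1)$, we may therefore treat $U$ as independent of $(\tilde x,\hat a,\xi')$. Now $U^k$ falls in a set of length $y$ with probability at most $y^{1/k}$. Consequently
$$\mathrm P(F_n)\le\frac\alpha3+\bigl(CK^22^{-(1-D_2)\ell}\bigr)^{1/k}+o(1).$$
For large $\ell$ this contradicts Eq. (6). QED.

*Remark.* Two curves that touch pull apart by an amount that varies continuously with the distance traveled. Switching from one to the other therefore spreads the distribution of $V$ at every small scale. The order $k$ of the contact does not matter, which is why no transversality is needed.

**Theorem 1 (The Dimension Formula).** *For every chaotic analytic map, $(\xi_0,V)$ almost surely determines $\Gamma$, and*
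$$\lim_{t\to0}\frac{\log\nu(\omega,t)}{\log t}=1-\frac{h_a}\lambda=D .$$

*Proof.* If $h_0=0$, then $(\xi_0,V)$ determines $\xi_{-1}$ and, by Eq. (2), the previous slope. By iteration it determines $\omega$, and so $\Gamma$.

If $h_0>0$, the dimension in Lemma 3 is less than 1. Take any instrument and apply Lemma 4 with $v_x=(\log\rho_x)'$. Its hypotheses hold by Lemma 2.

In both cases $(\xi_0,V)$ determines $\Gamma$, so $h_0=h_a$. QED.

## V. Scaling with Resolution

**Theorem 2 (The Scaling Law).** *Let $(f,\mu)$ be a chaotic analytic map. For every $b\ge1$, $\eta\in(0,1)$ and $\kappa>0$, there is a constant $C$ such that, for all $\Delta\le1$, all $(\Delta,b)$-instruments, and all $\delta\in(0,1/2)$,*
$$\frac{M^{D-\kappa}}{C\,\Delta}\le N(\delta,\eta)\le\frac{C\,M^{D+\kappa}}{\Delta},\qquad M=\max(1,\Delta/\delta).$$

*Proof.* It suffices to obtain exponents $D\pm O(\kappa)$ for $\kappa<\min(1,\lambda)/4$. Fix a small $\eta_0>0$. The constants below may depend on $(f,\mu)$, $b$, $\kappa$ and $\eta_0$, but not on the instrument, $\Delta$ or $\delta$.

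*Good orbits.* By Lemma 1, Theorem 1 and Eq. (3), we can choose $K\ge1$ so that the following hold for all $n\ge0$, with probability at least $1-\eta_0/2$.

- **(G1)** For $|z-\xi_0|\le2/K$, both $|g_n'(z)|$ and the remainder of Eq. (1) after $n$ terms are at most $Ke^{-(\lambda-\kappa)n}$ in modulus.
- **(G2)** $\rho(\xi_0)\ge1/K$ and $\rho(\xi_{-n})\le Ke^{\kappa n}$.
- **(G3)** $\nu(\omega,t)\le Kt^{D-\kappa}$ for all $t\le1$.
- **(G4)** $\mathrm P(\xi_{-n}\mid\xi_0)\ge e^{-(\lambda+\kappa)n}/K$ and $\mathrm P(\xi_{-n}\mid\Gamma)\le Ke^{-(h_a-\kappa)n}$.

None of these involves the instrument. Let $d_j$ be the distance from $\xi_j$ to the nearest endpoint of a cell. Let $I_m$ be the interval of points whose first $m$ symbols are $S_0,\ldots,S_{m-1}$. We also require the following.

- **(G5)** $d_{-n}>c\Delta Ke^{-(\lambda-\kappa)n}$ for $n\ge1$, and $d_{-n}>\Delta Ke^{-(\lambda-\kappa)n}$ for $n>m$.
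- **(G6)** $d_j>c\Delta\Lambda^j$ for $0\le j<m$, $\;|I_m|\le1/K$, and $\rho_x(\xi_0)\ge c/\Delta$.

The points within $s\Delta$ of an endpoint have total length at most $4bs$. So the event that (G2) holds and $d_{-n}\le s\Delta$ has probability at most $4bKe^{\kappa n}s$. Summing over $n$ controls (G5).

The first condition in (G6) is controlled by absolute continuity of $\mu$. The second is controlled by Lemma 2(1) for the partition into laps. The third fails with probability at most $c\Lambda$, since $|J(x)|\le\Lambda\Delta$.

Choose $m$ large and then $c\le1/K$ small. For every $(\Delta,b)$-instrument, the set $G$ on which (G1)–(G6) hold then has $\mathrm P(G)\ge1-\eta_0$.

Put $J^+=J(x)\cap I_m$. On $G$,
$$[\xi_0-c\Delta,\,\xi_0+c\Delta]\subset J^+,\qquad |J^+|\le\min(\Delta,1/K),\qquad J^+=J_m\cap I_m.\tag{7}$$
For the inclusion, (G1), (G5) and (G6) keep all backward images and the first $m$ forward images of the interval in the right cells. For the equality, (G1) and (G5) keep $g_n(J_m\cap I_m)$ in the right cell for every $n>m$. In particular, on $G$ the point $\xi_{-m}$ determines $J^+$.

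*Lower bound.* Fix a distribution $Q$ over futures. Let $E_Q$ be the set of orbits in $G$ whose morph is within $\delta$ of $Q$. We claim that
$$\mathrm P(E_Q)\le C\Delta M^{-(D-2\kappa)}.\tag{8}$$

Any two morphs from $E_Q$ are at distance at most $2\delta<1$, so their intervals $J(x)$ meet. The points $\xi_0$ arising from $E_Q$ thus lie in an interval of length $3\Lambda\Delta$. By (G2), they lie in a set of $\mu$-measure at most $3K\Lambda\Delta$. This proves Eq. (8) when $M$ is bounded.

Now let $M=\Delta/\delta$ be large, and take $\omega,\omega'\in E_Q$ in the same fiber, over $\xi$. On $[\xi-c\Delta,\xi+c\Delta]$ both densities are at least $c/(e\Delta)$, by (G1) and (G6). Hence $u=\log(\rho_x/\rho_{x'})$ satisfies $\int|u|\le C\delta\Delta$ on that interval.

Also $u'=v_\omega-v_{\omega'}$. By (G1) and Cauchy's estimates, every derivative of $u$ of a fixed positive order is bounded there. Compare $u$ with its Taylor polynomial of degree $j$ on $[\xi-s,\xi+s]$, where $s\le c\Delta$. Equivalence of norms on polynomials gives
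$$s^2|u'(\xi)|\le C_j\bigl(\delta\Delta+s^{j+2}\bigr).$$
Take $s=c\Delta M^{-\kappa/2}$ and $j\ge2/\kappa$. Then
$$|V(\omega)-V(\omega')|\le CM^{-(1-\kappa)}.$$
By (G3), every fiber of $E_Q$ has conditional probability at most $CM^{-(D-2\kappa)}$. This proves Eq. (8). Summing it over the $N$ distributions, with $\eta_0<1-\eta$, gives the lower bound.

*Upper bound within a fiber.* Let $n\ge0$ be least such that
$$t=2Ke^{-(\lambda-\kappa)n}\le\frac{\delta}{8\Delta}.$$
Then $e^{(\lambda-\kappa)n}\le CM$. Compare imprints over $\xi$ in the supremum norm on the disc of radius $1/K$. By (G1), good orbits with the same $\xi_{-n}$ have imprints within $t$.

For $\omega\in G$, let $W$ be the set of orbits sharing its $\xi_{-n}$. After discarding orbits of total probability at most $\eta_0$, we may assume $\mathrm P^\xi(G\cap W)\ge\eta_0\mathrm P^\xi(W)$.

Let $Z$ be the set of imprints over $\xi$ for which $\mathrm P(G\cap W\mid\Gamma)>0$. Almost every member of $Z$ is within $t$ of $\Gamma(\omega)$, and by (G4) it satisfies $\mathrm P(W\mid\Gamma)\le Ke^{-(h_a-\kappa)n}$. Therefore
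$$\mathrm P^\xi(\Gamma\in Z)\ge\frac{\mathrm P^\xi(G\cap W)}{Ke^{-(h_a-\kappa)n}}\ge\theta,\qquad\text{where }\ \theta=\eta_0K^{-2}e^{-(\lambda-h_a+2\kappa)n}.$$

Every remaining imprint is thus the center of a ball of radius $t$ and mass at least $\theta$. By packing, the remaining orbits of the fiber split into at most $1/\theta$ classes, in each of which the imprints are within $4t$. Subdivide the classes according to $\xi_{-m}$. Then discard those of mass below $\theta'=\eta_0\theta B^{-m}$, which costs at most $\eta_0$.

*Upper bound across fibers.* Let $x^+=(S_j)_{j<m}$, and let $\pi(x^+)$ be the law of $\xi_0$ given $x^+$. It is $\rho_x$ restricted to $J^+$ and normalized. By Eq. (7), two orbits in one class have the same $J^+$. The logarithm of the ratio of their densities oscillates by at most $4t\Delta\le\delta/2$, so their laws $\pi$ are within $\delta/2$.

Let $A(x^+)$ be the set of orbits whose law $\pi$ is within $\delta/2$ of $\pi(x^+)$. We have shown that
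$$G'=\{\omega\in G:\mathrm P^{\xi_0}(A(x^+))\ge\theta'\}$$
has probability at least $1-3\eta_0$. On $G$, the density of $\pi(x^+)$ at $\xi_0$ is at most $C/\Delta$, by Eq. (7) and (G1), while $\rho(\xi_0)\ge1/K$. Hence
$$\mathrm P(A(x^+))\ge\theta'\,\mu\{\xi:(x^+,\xi)\in G'\}\ge\frac{\theta'\Delta}{C}\,\mathrm P(G'\mid x^+).$$

With probability at least $1-6\eta_0$, the last factor is at least $1/2$. Packing again, the corresponding laws $\pi$ are covered by at most $C/(\theta'\Delta)$ balls of radius $\delta$.

The morph at time $m$ is the image of $\pi(x^+)$ under a fixed measurable map, and taking images does not increase distances. By stationarity, if $6\eta_0\le\eta$, then
$$N(\delta,\eta)\le \frac C\Delta\,M^{(\lambda-h_a+2\kappa)/(\lambda-\kappa)}.$$
QED.

*Remark 1.* The factor $1/\Delta$ pays for locating the support of the density. Across a support of length about $\Delta$, the slope tilts the density by about $V\Delta$. So the slope must be known to within $\delta/\Delta$, and this costs the second factor.

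*Remark 2.* For a fixed instrument, $\log N/\log(1/\delta)\to D$ at every confidence level. In this sense the dimension of the causal states, like the entropy rate, is the same for all instruments of Def. 2.

**Corollary 1 (Countable or Diffuse).** *If a chaotic analytic map has $D=0$, then every instrument gives countably many causal states, up to a null set. If $D>0$, then for every instrument each causal state has probability zero, and $C_\mu=\infty$.*

*Proof.* If $D=0$, then $H[\xi_{-n}\mid\Gamma]=n\lambda=H[\xi_{-n}\mid\xi_0]$ for every $n$. So, given $\xi_0$, the imprint is independent of the orbit. Since it is a function of the orbit, it must be a function of $\xi_0$. By Lemma 2, $J(x)$ then determines $\rho_x$, and $J(x)$ takes countably many values.

A causal state of positive probability would make $N(\delta,\eta)=1$ for some $\eta<1$ and all $\delta$. Theorem 2 forbids this when $D>0$. QED.

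**Corollary 2 (A Bound on the Prediction Frontier).** *Fix a chaotic analytic map and an instrument. Let $\mathcal R$ be a countably valued function of the history such that, for every $L$,*
$$H[S_0\ldots S_{L-1}\mid\mathcal R]-H[S_0\ldots S_{L-1}\mid x]\le\gamma .$$
*Then $H[\mathcal R]\ge\bigl(D/2-o(1)\bigr)\log(1/\gamma)$ as $\gamma\to0$, uniformly in $\mathcal R$.*

*Proof.* The expected relative entropy of the morph from the law of the future given $\mathcal R$ is at most $\gamma$. Put $\delta=\sqrt{\gamma/\eta_0}$, and let $F$ be the part of $G$ on which these two laws are within $\delta$. The inequalities of Pinsker and Markov give $\mathrm P(F)\ge1-2\eta_0$.

By Eq. (8), $\mathrm P(F,\mathcal R=i)\le C\delta^{D-2\kappa}$ for every $i$. So
$$H[\mathcal R]\ge\mathrm P(F)\log\frac{\mathrm P(F)}{C\delta^{D-2\kappa}}.$$
Let $\gamma\to0$, and then $\eta_0,\kappa\to0$. QED.

## VI. Rigidity

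It remains to compute $D$. Call a polynomial of degree $d\ge2$ *exceptional* if a complex affine change of variable turns it into $z^d$ or $\pm T_d$, where $T_d$ is the Chebyshev polynomial.

**Lemma 5 (Unique Ancestry).** *Let $f$ be a non-exceptional polynomial of degree $d\ge2$. Let $(\Theta_n)_{n\ge0}$ and $(\tilde\Theta_n)_{n\ge0}$ be nonconstant entire functions with*
$$f\circ\Theta_{n+1}=\Theta_n,\qquad f\circ\tilde\Theta_{n+1}=\tilde\Theta_n,\qquad\Theta_0=\tilde\Theta_0 .$$
*Then $\Theta_n=\tilde\Theta_n$ for every $n$.*

*Proof.* By induction it suffices to treat $n=1$. Suppose that $\Theta_1\ne\tilde\Theta_1$. Let $\psi$ be the Böttcher function of (A4), so that $f(\psi(w))=\psi(w^d)$ for large $w$.

The image of $(\Theta_n,\tilde\Theta_n)$ is Zariski dense in an irreducible component $X_n$ of the curve $f^n(u)=f^n(y)$. Near infinity, this curve is the disjoint union of the branches
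$$\mathcal B_\zeta=\{(\psi(w),\psi(\zeta w))\},\qquad\zeta^{d^n}=1 .$$
Let $Z_n$ be the nonempty set of $\zeta$ with $\mathcal B_\zeta\subset X_n$. The normalization of $X_n$ is a compact Riemann surface with $|Z_n|$ punctures. The map $(\Theta_n,\tilde\Theta_n)$ lifts to it, so $|Z_n|\le2$ by (A3).

The leading homogeneous part of the equation of $X_n$ divides $u^{d^n}-y^{d^n}$. The total degree of that equation therefore equals its degree in $y$, which is $|Z_n|$. Thus every $X_n$ is a line or a conic.

The map $f\times f$ sends $X_{n+1}$ into $X_n$ and $\mathcal B_\zeta$ into $\mathcal B_{\zeta^d}$. Since $X_1$ is not the diagonal, $1\notin Z_1$. Each $\zeta\in Z_n$ therefore has $\zeta^{d^n}=1$ and $\zeta^{d^{n-1}}\ne1$, so the sets $Z_n$ are disjoint. Hence, for infinitely many $\zeta$, the six series
$$\psi(w)^i\,\psi(\zeta w)^j,\qquad i+j\le2,$$
are linearly dependent.

The coefficient of each power of $w$ in these series is a Laurent polynomial in $\zeta$. Every $6\times6$ minor of the coefficient matrix has infinitely many zeros, so it vanishes identically. There are thus polynomials $c_{ij}$, not all zero, with
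$$\sum_{i+j\le2}c_{ij}(\zeta)\,\psi(w)^i\,\psi(\zeta w)^j=0$$
whenever $w$ and $\zeta w$ are large.

Fix a large $w$ for which $\sum c_{ij}(\zeta)\psi(w)^iy^j$ is a nonzero polynomial in $(\zeta,y)$. The identity then shows that $\psi$ is algebraic. By (A4), $f$ is exceptional, a contradiction. QED.

**Theorem 3 (Polynomial Chaos Forgets Nothing).** *Let $(f,\mu)$ be a chaotic analytic map in which $f$ is a non-exceptional polynomial of degree at least 2. Then $D=1$. For every instrument there is a set of histories of probability 1 on which distinct histories have distinct morphs.*

*Proof.* Let $\Phi_\omega$ be the germ at $\xi_0$ with
$$\Phi_\omega(\xi_0)=0,\qquad\Phi_\omega'(\xi_0)=1,\qquad\Phi_\omega''/\Phi_\omega'=v_\omega .$$
Let $\Psi_\omega$ be its inverse. Both are determined by $\Gamma(\omega)$. Equation (2) says that $\Phi_{\sigma\omega}\circ f=f'(\xi_0)\,\Phi_\omega$. Consequently the germs
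$$\Theta_n(z)=\Psi_{\sigma^{-n}\omega}\bigl(g_n'(\xi_0)\,z\bigr)$$
satisfy $f\circ\Theta_{n+1}=\Theta_n$, with $\Theta_0=\Psi_\omega$ and $\Theta_n(0)=\xi_{-n}$.

By recurrence, the radius of convergence of $\Psi_{\sigma^{-n}\omega}$ is bounded below along a subsequence. Since $g_n'(\xi_0)\to0$, the radius of convergence of $\Theta_n$ tends to infinity along it. As $f$ is a polynomial and $\Theta_j=f^{n-j}\circ\Theta_n$, every $\Theta_j$ is entire.

Lemma 5 now shows that $\Gamma$ is one-to-one on a set $\Omega_0$ of orbits of probability 1. So $h_a=0$ and $D=1$.

Almost every history $x$ has the following property: for almost every $\xi\in J(x)$, the orbit $(x,\xi)$ lies in $\Omega_0$ and satisfies Lemma 2. If two such histories have the same morph, they have the same density. Choose a point $\xi$ that is typical for both. The two orbits over $\xi$ have the same imprint, so they coincide, and so do their histories. QED.

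**Corollary 3 (The Logistic Map).** *Let $f_r(\xi)=r\xi(1-\xi)$ with $0<r\le4$. Observe it through any finite partition into intervals that has a cut at $1/2$.*

1. *Suppose that $r<4$ and that $f_r$ has an absolutely continuous invariant probability measure. For this measure, the causal states are single histories, up to a null set. Moreover $C_\mu=\infty$, and Theorem 2 holds with $D=1$.*
2. *For Lebesgue-almost every $r$, the process given by the physical measure is either periodic, with zero entropy rate and finite $C_\mu$, or has positive entropy rate and $C_\mu=\infty$. The second case occurs on a set of positive measure.*

*Proof.* The map $f_r$ is conjugate to $z^2+r/2-r^2/4$. It is exceptional only for $r=2$ and $r=4$. At $r=2$ every interior orbit tends to a fixed point, so there is no absolutely continuous invariant probability measure. Now apply (A5), Theorem 3 and Corollary 1. QED.

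*Remark.* The exception at $r=4$ is real. There the binary partition yields fair coin flips, and $C_\mu=0$.

## VII. Concluding Remarks

### A. Discussion

A history tells an observer two things about the present point: an interval that contains it, and a density on that interval. The intervals form a countable set. The densities carry the accumulated nonlinearity of the map. For a non-exceptional polynomial, that nonlinearity records every branch the orbit has taken.

Finite models remain useful, and Theorem 2 gives their size. When $D=1$, the number of states is about $1/\min(\Delta,\delta)$. To leading order, sharpening the instrument then costs no extra memory until its resolution passes the required accuracy. For the logistic map of Corollary 3(1), any finite estimate of $C_\mu$ reflects the tolerance of the procedure that produced it.

### B. Limitations of These Results

1. The instrument must cut at the ends of the laps. Otherwise a history need not select a single inverse branch, and Lemma 2 does not apply.
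2. The map is one-dimensional and piecewise analytic. Analyticity is what guarantees contact of finite order in Lemma 4.
3. The measure is absolutely continuous, with positive Lyapunov exponent. This excludes the onset of chaos.
4. The constant in Theorem 2 comes from ergodic theorems and is not effective.
5. Theorem 2 counts classes of histories at a fixed confidence level, and does not require that they can be updated recursively. For the trade-off between state entropy and lost predictive information, we have proved only the lower bound of Corollary 2.

### C. Directions for Future Work

We do not know whether a chaotic analytic map can have $0<D<1$. Nor do we know whether Corollary 2 is always sharp. The natural next cases are instruments that miss the turning points, and invertible systems such as the Hénon map. The Switching Lemma makes no dynamical assumption, so it may be of use in both.

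## Appendix A: Results Used

Besides the standard theorems of ergodic and information theory, we use the following.

**(A1) Differentiation on the line** [12, ch. 2]. Let $\alpha\le\beta$ be finite measures on $\mathbb R$, and let $R_t(y)=\alpha[y-t,y+t]/\beta[y-t,y+t]$. Then $R_t\to d\alpha/d\beta$ as $t\to0$, $\beta$-almost everywhere. Also $\alpha\{\inf_tR_t<s\}\le2s\,\beta(\mathbb R)$, because covers by intervals can be thinned to overlap at most twice.

**(A2) Entropy and dimension** [13]. Suppose that a compactly supported probability measure $\beta$ on $\mathbb R$ has local dimension $D_0$ almost everywhere, meaning that $\log\beta[y-t,y+t]/\log t\to D_0$. Then its entropy over dyadic intervals of length $2^{-n}$ is $D_0n+o(n)$ bits.

**(A3) Picard's theorem.** Every holomorphic map from $\mathbb C$ to a compact Riemann surface with at least three points removed is constant.

**(A4) Böttcher functions** [14]. For a polynomial $f$ of degree $d\ge2$, there is a function $\psi(w)=a_{-1}w+a_0+a_1/w+\cdots$, conformal near infinity, with $f(\psi(w))=\psi(w^d)$. If $\psi$ is algebraic, then $f$ is exceptional.

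**(A5) The logistic family.** An absolutely continuous invariant probability measure of $f_r$ is ergodic, is the physical measure, and has positive Lyapunov exponent [15, ch. V]. Such a measure exists for a set of $r$ of positive Lebesgue measure [16]. For almost every $r$, either it exists or an attracting cycle attracts almost every point [17].

## Appendix B: Connections to Other Fields

**Dimension theory.** The telescoping argument of Lemma 3 follows Ledrappier and Young [18] and Feng and Hu [19]. The pair $(\xi_0,V)$ evolves by a skew product like those studied by Tsujii [20]. Loss of dimension through overlaps in such systems is usually excluded by transversality, or by Hochman's inverse theorem for entropy [21,22]. Lemma 4 uses neither. Its case $k=1$ is related to Alberti's theorem on measures that decompose along two transverse families of curves [23]. Its use of a small, controlled displacement resembles the drift argument of Benoist and Quint [24] and Wu's comparison of nearby projections [25].

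**Complex dynamics.** The entire functions $\Psi_\omega$ parametrize the leaves of Lyubich and Minsky [26]. Ji and Xie showed that a non-exceptional rational map has no infinite linear repeller [27]. That is the kind of degeneracy behind $D=0$, whereas Theorem 3 excludes all ambiguity. Constraining the curves $f^n(u)=g^n(y)$ through their points at infinity is an idea used in arithmetic dynamics by Ghioca, Tucker and Zieve [28].

## References

[1] C. R. Shalizi and J. P. Crutchfield. Computational mechanics: Pattern and prediction, structure and simplicity. *J. Stat. Phys.* 104:817–879, 2001.

[2] J. P. Crutchfield and K. Young. Inferring statistical complexity. *Phys. Rev. Lett.* 63:105–108, 1989.

[3] J. P. Crutchfield and K. Young. Computation at the onset of chaos. In W. H. Zurek, ed., *Complexity, Entropy, and the Physics of Information*, 223–269. Addison-Wesley, 1990.

[4] F. Hofbauer. On intrinsic ergodicity of piecewise monotonic transformations with positive entropy. *Israel J. Math.* 34:213–237, 1979.

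[5] P. Grassberger. Toward a quantitative theory of self-generated complexity. *Int. J. Theor. Phys.* 25:907–938, 1986.

[6] F. Ledrappier. Some properties of absolutely continuous invariant measures on an interval. *Ergodic Theory Dynam. Systems* 1:77–93, 1981.

[7] B. Bárány, I. Kolossváry and S. Troscheit. On exponential separation of analytic self-conformal sets on the real line. arXiv:2509.07888.

[8] A. Käenmäki. Exponential separation of self-conformal systems. arXiv:2609.23743.

[9] S. E. Marzen and J. P. Crutchfield. Nearly maximally predictive features and their dimensions. *Phys. Rev. E* 95:051301(R), 2017.

[10] A. M. Jurgens and J. P. Crutchfield. Divergent predictive states: The statistical complexity dimension of stationary, ergodic hidden Markov processes. arXiv:2102.10487.

[11] A. M. Jurgens and J. P. Crutchfield. Ambiguity rate of hidden Markov processes. *Phys. Rev. E* 104:064107, 2021.

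[12] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[13] L.-S. Young. Dimension, entropy and Lyapunov exponents. *Ergodic Theory Dynam. Systems* 2:109–124, 1982.

[14] P.-G. Becker and W. Bergweiler. Transcendency of local conjugacies in complex dynamics and transcendency of their values. *Manuscripta Math.* 81:329–337, 1993.

[15] W. de Melo and S. van Strien. *One-Dimensional Dynamics*. Springer, 1993.

[16] M. V. Jakobson. Absolutely continuous invariant measures for one-parameter families of one-dimensional maps. *Comm. Math. Phys.* 81:39–88, 1981.

[17] M. Lyubich. Almost every real quadratic map is either regular or stochastic. *Ann. of Math.* 156:1–78, 2002.

[18] F. Ledrappier and L.-S. Young. The metric entropy of diffeomorphisms, II. *Ann. of Math.* 122:540–574, 1985.

[19] D.-J. Feng and H. Hu. Dimension theory of iterated function systems. *Comm. Pure Appl. Math.* 62:1435–1500, 2009.

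[20] M. Tsujii. Fat solenoidal attractors. *Nonlinearity* 14:1011–1027, 2001.

[21] M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.* 180:773–822, 2014.

[22] H. Ren and W. Shen. A dichotomy for the Weierstrass-type functions. *Invent. Math.* 226:1057–1100, 2021.

[23] G. Alberti. Rank one property for derivatives of functions with bounded variation. *Proc. Roy. Soc. Edinburgh A* 123:239–274, 1993.

[24] Y. Benoist and J.-F. Quint. Mesures stationnaires et fermés invariants des espaces homogènes. *Ann. of Math.* 174:1111–1162, 2011.

[25] M. Wu. Projection theorems with countably many exceptions and applications to the exact overlaps conjecture. Preprint, 2025.

[26] M. Lyubich and Y. Minsky. Laminations in holomorphic dynamics. *J. Differential Geom.* 47:17–94, 1997.

[27] Z. Ji and J. Xie. Homoclinic orbits, multiplier spectrum and rigidity theorems in complex dynamics. *Forum Math. Pi* 11:e11, 2023.

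[28] D. Ghioca, T. J. Tucker and M. E. Zieve. Intersections of polynomial orbits, and a dynamical Mordell–Lang conjecture. *Invent. Math.* 171:463–483, 2008.

## Glossary of Notation

| Symbol | Description | Where introduced |
|---|---|---|
| $\rho$, $\lambda$, $B$ | Invariant density, Lyapunov exponent, number of laps | Def. 1 |
| $\omega$, $\mathrm P^\xi$ | Orbit, and its law given $\xi_0=\xi$ | Sec. III A |
| $\Delta$, $b$ | Resolution, and the constant bounding the number of cells | Def. 2 |
| $N(\delta,\eta)$ | States needed for accuracy $\delta$ and confidence $1-\eta$ | Def. 3 |
| $\Gamma$, $V$ | Imprint and slope | Def. 4 |
| $h_a$, $D$ | Ambiguity and memory exponent | Def. 4 |
| $J(x)$, $\rho_x$ | Support and density of $\xi_0$ given the history $x$ | Lemma 2 |
| $\nu(\omega,t)$ | Conditional probability of a slope within $t$ | Sec. IV |
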